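# A Short Convergence Proof for the Projection–Regularized Newton Method for Nonlinear Ill–Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kaltenbacher's convergence theorem for Newton's method regularized by projection in image space. The theorem covers the frozen method under a tangential cone condition and the full method under a Lipschitz condition, subject to stability and approximation conditions on the discretization and to smallness assumptions. We treat both methods by one scalar induction. The a posteriori result for the frozen method then follows from one projection identity. It no longer requires a lower bound on the approximation error, and it has the same rate as the a priori result. We correct a misprint in the original stopping rule and make explicit a tacit assumption that keeps the iterates in the domain.

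**Key words.** Nonlinear ill–posed problems, Newton type methods, regularization by projection, stopping rule, convergence rates

**AMS(MOS) Subject Classifications:** 65J15, 65J20, 47J06

**Short title:** Short proof for a projection–regularized Newton method

## 1 Introduction

Coefficients of differential equations often have to be recovered from observations of a solution. One may wish, e.g., to find $a$ in

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1}$$

from measured values of $u$. Such problems lead to an equation

$$F(a)=y, \tag{2}$$

with $F:\mathcal D(F)\subseteq X\to Y$ acting between real Hilbert spaces. Its solution is in general unstable with respect to $y$. We are given data $y^\delta$ with

$$\|y^\delta-y\|\le\delta, \tag{3}$$

and we can evaluate only a numerical approximation $F^\epsilon$ of $F$.

Our analysis is local. We suppose that $F$ is Fréchet differentiable on the closed ball $\mathcal B\subseteq\mathcal D(F)$ of radius $2\rho$ about the initial guess $a_0$, and that (2) has a solution $a^\dagger$ with

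$$\|a_0-a^\dagger\|\le\rho,\qquad a_0-a^\dagger\in\mathcal N(F'(a^\dagger))^\perp. \tag{4}$$

The nonlinearity is restricted in one of two ways. In the *frozen case* we assume the tangential cone condition (cf. [4])

$$\|F(\bar a)-F(a)-F'(a)(\bar a-a)\|\le\eta\|F(\bar a)-F(a)\|,\qquad \bar a,a\in\mathcal B, \tag{5}$$

with $\eta<1$, and every Newton step uses the same operator

$$A=RF'(a^\dagger),\qquad \|I-R\|<1. \tag{6}$$

In the *Lipschitz case* we assume

$$\|F'(\bar a)-F'(a)\|\le L\|\bar a-a\|,\qquad \bar a,a\in\mathcal B, \tag{7}$$

and every step uses the derivative at the current iterate.

The Newton steps have to be regularized, for instance by a penalty term [1] or by a general spectral filter [5], [6], [9]. Kaltenbacher [7] used instead the dual least squares projection method (see [10] and Section 3.3 of [2]). Her main result, Theorem 1 of [7], gives convergence and rates for exact data and for a priori and a posteriori stopping rules. Its proof estimates the error and its image under $A$ in the frozen case, and uses a separate quadratic recursion in the Lipschitz case. For the a posteriori part, the reader is asked to adapt the proofs of Lemma 2.1 and Theorems 2.3 and 2.4 of [6]. That part needs a lower bound on the approximation error, and its rate deteriorates when the lower and upper bounds do not match.

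We prove the whole theorem from two observations. First, the $n$th step is determined by a single vector, the defect of $a^\dagger$ in the linearized equation, and in both cases the norm of this vector obeys the same linear recursion. Second, the frozen iterates lie in nested affine spaces. The error at the stopping index can therefore be estimated on any *later* level, so that only an upper bound for the stopping index is needed.

Several ingredients are due to others. The error decomposition, the bounds of Lemma 1 and the summation of a geometric recursion appear in [7]. The choice of a projection level by the discrepancy principle is classical for linear problems; see [11] and Theorem 2.7 of [3]. For a posteriori level choice in nonlinear problems see also [8]. Comparing the stopping index with a later a priori index is the strategy of Jin and Tautenhahn [5] for spectral filters. Their inequality (3.1), which requires considerable work there, is the counterpart of our one-line estimate (17). Everything that we use is proved below.

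Section 2 contains the theorem and its proof. Remarks 1 and 2 compare the statement with that of [7], including a tacit assumption and a misprint. Section 3 illustrates the hypotheses on a model problem. By $C$ we denote constants that may change from line to line but depend neither on $n$ nor on $\delta$.

## 2 The projection–regularized Newton method. Convergence analysis.

Let $A_n:=A$ in the frozen case and $A_n:=F'(a_n)$ in the Lipschitz case. In step $n$ we use a space $Y_n\subseteq Y$ with basis $\psi^n_1,\dots,\psi^n_{k(n)}$, typically finite elements of mesh size $h_n$, and we put

$$M^n:=[\langle A_n^*\psi_i^n,A_n^*\psi_j^n\rangle]_{i,j},\qquad S^n:=[\langle A_nA_n^*\psi_i^n,A_nA_n^*\psi_j^n\rangle]_{i,j}.$$

As in [7], we assume that, with positive constants independent of $n$ and $\delta$,

$$Y_n\subseteq Y_{n+1},\qquad \sum_j\langle b,\psi_j^n\rangle^2\le C_\psi^2\|b\|^2\quad\forall b\in Y, \tag{8}$$

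$$h_n\to0,\qquad 1\le h_n/h_{n+1}\le r,\qquad \lambda_{\min}(M^n)\ge c_\lambda h_n^\kappa, \tag{9}$$

$$\alpha^TS^n\alpha\le C_\lambda|M^n\alpha|^2\quad\forall\alpha\in\mathbb R^{k(n)},\qquad\text{or}\qquad A_nA_n^*Y_n\subseteq Y_n. \tag{10}$$

In the Lipschitz case, hypotheses involving $A_n$ are understood to hold along the iteration.

Let $P_n$ be the orthogonal projection onto $V_n:=A_n^*Y_n$. For $b\in Y$, let $A_n^\sharp b$ be the element $v\in V_n$ with $A_nv-b\perp Y_n$. It exists and is unique because $M^n$ is positive definite. The method is

$$a_{n+1}:=a_n-A_n^\sharp d_n+(I-P_n)(a_0-a_n),\qquad d_n:=F^\epsilon(a_n)-y^\delta. \tag{11}$$

We abbreviate

$$s_n:=\frac{\sqrt{c_\lambda}}{C_\psi}\,h_n^{\kappa/2},\qquad q:=r^{\kappa/2},\qquad K:=\max\{1,C_\psi\sqrt{C_\lambda}\},$$

so that $s_{n+1}\le s_n\le qs_{n+1}$. Under the second alternative in (10) one may take $K=1$.

**Lemma 1.** *Under (8)–(10),*

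$$A_n^\sharp A_n=P_n,\qquad \|A_n^\sharp\|\le 1/s_n,\qquad \|A_nA_n^\sharp\|\le K. \tag{12}$$

*Proof.* The identity holds because $x-P_nx\perp A_n^*Y_n$ means $A_nP_nx-A_nx\perp Y_n$.

Write $v=A_n^\sharp b=A_n^*\sum_j\alpha_j\psi_j^n$. Then $M^n\alpha=\beta:=(\langle b,\psi^n_j\rangle)_j$, and $|\beta|\le C_\psi\|b\|$. Hence $\|v\|^2=\beta^T(M^n)^{-1}\beta\le\|b\|^2/s_n^2$.

Under the first alternative in (10), $\|A_nv\|^2=\alpha^TS^n\alpha\le C_\lambda|\beta|^2\le K^2\|b\|^2$. Under the second, $A_nv$ is the orthogonal projection of $b$ onto $Y_n$. □

We now introduce the error and the *defect*,

$$e_n:=a_n-a^\dagger,\qquad z_n:=d_n-A_ne_n,\qquad \zeta_n:=\|z_n\|.$$

By $A_n^\sharp A_n=P_n$, the iteration (11) reads

$$e_{n+1}=(I-P_n)e_0-A_n^\sharp z_n. \tag{13}$$

Put $p_n:=\|(I-P_n)e_0\|$ and, in the frozen case, $b_n:=\|A(I-P_n)e_0\|$. In the Lipschitz case $P_n$ depends on the iterate, so we let $p_n$ be an upper bound for $\|(I-P_n)e_0\|$ that is fixed in advance. For the initial step we set $p_{-1}:=\|e_0\|$, $b_{-1}:=\|Ae_0\|$, $\zeta_{-1}:=0$, $s_{-1}:=s_0$ and $V_{-1}:=\{0\}$.

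The two terms in (13) are orthogonal, and $a_{n+1}-a_0=-P_ne_0-A_n^\sharp z_n\in V_n$. Thus, for $n\ge0$,

$$\|e_n\|^2\le p_{n-1}^2+\frac{\zeta_{n-1}^2}{s_{n-1}^2},\qquad \|a_n-a_0\|\le\rho+\frac{\zeta_{n-1}}{s_{n-1}}. \tag{14}$$

In the frozen case (13) also gives

$$\|Ae_n\|\le b_{n-1}+K\zeta_{n-1}. \tag{15}$$

Moreover, the spaces $V_n$ are then nested, so $a_n-a_0\in V_m$ for every $m\ge n-1$. Taking $m=n$ reduces (11) to

$$a_{n+1}=a_n-A_n^\sharp d_n. \tag{16}$$

For general $m$ we obtain $e_n=(I-P_m)e_n+P_me_n=(I-P_m)e_0+A_m^\sharp Ae_n$, and therefore

$$\|e_n\|\le p_m+\frac{\|Ae_n\|}{s_m}\qquad\text{for all }m\ge n-1. \tag{17}$$

It remains to estimate the defect. The accuracy of $F^\epsilon$ is controlled by

$$\|F^\epsilon(a_n)-F(a_n)\|\le\epsilon_n+c_d\|d_n\|. \tag{18}$$

For *a priori* control, $c_d=0$ and the tolerances $\epsilon_n$ are prescribed independently of $\delta$. For *a posteriori* control, which is used only in the frozen case, $\epsilon_n=0$ and $c_d\le\frac12$.

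Let $a_n\in\mathcal B$. In the frozen case, (5) and (6) give $(1-\eta)\|F(a_n)-y\|\le\|F'(a^\dagger)e_n\|$ and $(1-\|I-R\|)\|F'(a^\dagger)e_n\|\le\|Ae_n\|$. Consequently

$$\|F(a_n)-y-Ae_n\|\le\theta_0\|Ae_n\|,\qquad \theta_0:=\frac{\eta/(1-\eta)+\|I-R\|}{1-\|I-R\|}.$$

We add the errors (3) and (18), use $\|d_n\|\le\|Ae_n\|+\zeta_n$, and absorb the term $c_d\zeta_n$. This yields

$$\zeta_n\le\theta\|Ae_n\|+2\epsilon_n+2\delta,\qquad\theta:=2(\theta_0+c_d). \tag{19}$$

In the Lipschitz case, Taylor's formula gives

$$\zeta_n\le\tfrac L2\|e_n\|^2+\epsilon_n+\delta. \tag{20}$$

Fix $\lambda\in(0,\frac13]$ and define

$$\begin{array}{lll}
g_n:=\theta b_{n-1}+2\epsilon_n,&\quad\gamma_n:=\rho s_n&\quad\text{(frozen case)},\\[1mm]
g_n:=\frac L2p_{n-1}^2+\epsilon_n,&\quad\gamma_n:=\min\{\rho/s_0,\,2\lambda/L\}\,s_n^2&\quad\text{(Lipschitz case)},
\end{array}$$

as well as

$$\phi_{-1}:=0,\qquad \phi_n:=\lambda\phi_{n-1}+g_n=\sum_{j=0}^n\lambda^{n-j}g_j. \tag{21}$$

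These sequences do not depend on $\delta$. The next lemma is the only induction in the proof.

**Lemma 2.** *In the frozen case let $K\theta\le\lambda$. If $\phi_j+3\delta\le\gamma_j$ for $0\le j<n$, then $a_0,\dots,a_n\in\mathcal B$ and*

$$\zeta_n\le\phi_n+3\delta. \tag{22}$$

*In the frozen case, the condition involving $\gamma_j$ can be omitted if $a_0,\dots,a_n$ are known to lie in $\mathcal B$.*

*Proof.* By induction $\zeta_{n-1}\le\phi_{n-1}+3\delta$, and hence $\zeta_{n-1}\le\gamma_{n-1}\le\rho s_{n-1}$. (For $n=0$ we simply use $\zeta_{-1}=0$.) So $a_n\in\mathcal B$ by (14). In the frozen case this is the only use of $\gamma_{n-1}$.

Now insert (15) into (19), or insert (14) into (20) and use $\frac L2\zeta_{n-1}\le\lambda s_{n-1}^2$. Either way,

$$\zeta_n\le\lambda\zeta_{n-1}+g_n+2\delta\le\phi_n+(3\lambda+2)\delta\le\phi_n+3\delta.\qquad\square$$

The a posteriori stopping rule is that of [6], as adopted in [7] (see Remark 2). The index $N$ is the first $n\ge1$ with

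$$D_n:=\max\{\|d_{n-1}\|,\ \|d_{n-1}+A(a_n-a_{n-1})\|\}\le\tilde\tau\delta. \tag{23}$$

By (16) and (12), this rule differs from the discrepancy principle only by a bounded factor:

$$\|d_{n-1}\|\le D_n\le2K\|d_{n-1}\|. \tag{24}$$

In the following theorem, "sufficiently small" and "sufficiently large" refer to thresholds independent of $n$ and $\delta$. They may depend on the remaining constants in the hypotheses, including $\nu$ and $\sup_n b_{n-1}/s_n$. Statements on noisy data refer to $\delta\to0$.

**Theorem 1.** *Let (3), (4) and (8)–(10) hold, and let $a_n$ be defined by (11).*

**1.** *Consider the frozen case (5), (6), with $\eta$ and $\|I-R\|$ sufficiently small, and assume*

$$b_n=o(h_n^{\kappa/2}). \tag{25}$$

*For the assertions on rates assume in addition that, for some $\mu>0$ and $\tilde\mu\ge0$,*

$$p_n=O(h_n^\mu),\qquad b_n=O(h_n^{\tilde\mu+\kappa/2}),\qquad\text{and put }\ \nu:=\min\{\mu,\tilde\mu\}/\kappa. \tag{26}$$

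*(a) Use a priori control with $\epsilon_n=o(h_n^{\kappa/2})$. Suppose that $\sup_n\epsilon_n/h_n^{\kappa/2}$ is sufficiently small, or else that the iterates remain in $\mathcal B$. If $\delta=0$, then $a_n\to a^\dagger$. For noisy data, $a_N\to a^\dagger$ whenever $N=N(\delta)\to\infty$ and $\delta^2/h_N^\kappa\to0$.*

*(b) Suppose in addition (26) and $\epsilon_n=O(h_n^{\kappa(\nu+1/2)})$. If $\delta=0$, then*

$$\|a_n-a^\dagger\|=O(h_n^{\kappa\nu}). \tag{27}$$

*For noisy data let $N$ be the first index with*

$$h_N^{\kappa(\nu+1/2)}\le\tau\delta, \tag{28}$$

*where $\tau$ is sufficiently large. Then*

$$\|a_N-a^\dagger\|=O\big(\delta^{\frac{2\nu}{2\nu+1}}\big). \tag{29}$$

*(c) Use a posteriori control with $c_d$ sufficiently small, and the rule (23) with $\tilde\tau\ge16K^2$. Then $N$ is finite for all small $\delta>0$, and $a_N\to a^\dagger$. Under (26), the rate (29) holds.*

**2.** *Consider the Lipschitz case (7) with a priori control. Assume that, for some $\mu\ge\kappa/2$ and all $n\ge0$,*

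$$\|(I-P_n)e_0\|\le p_n:=c_Ph_n^\mu,\qquad\epsilon_n\le c_\epsilon h_n^{\mu+\kappa/2},$$

*where $c_P$, $c_\epsilon$ and $\|a_0-a^\dagger\|$ are sufficiently small. Put $\nu:=\mu/\kappa$. Then (27) holds if $\delta=0$, and (29) holds for the rule (28) with sufficiently large $\tau$.*

*Proof.* Take $\nu:=0$ when no rate is claimed, and set $\lambda:=\frac13q^{-2\nu-1}$. Note that $h_n^{\kappa\nu}$ is a constant multiple of $s_n^{2\nu}$. Since $s_j\le q^{n-j}s_n$ for $j\le n$, formula (21) gives

$$\frac{\phi_n}{s_n^t}\le\sum_{j=0}^n3^{j-n}\frac{g_j}{s_j^t},\qquad 1\le t\le2\nu+1. \tag{30}$$

So a bound $g_n=O(s_n^t)$ or $g_n=o(s_n^t)$ passes to $\phi_n$, and $\sup_n\phi_n/s_n^t\le\frac32\sup_ng_n/s_n^t$.

In part 1 we have $g_n=o(s_n)$, and $g_n=O(s_n^{2\nu+1})$ under the assumptions for rates. The smallness that we require is

$$K\theta\le\lambda,\qquad g_n\le\rho s_n/3\quad\text{for all }n. \tag{31}$$

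In part 2, the inequality $2\mu\ge\mu+\kappa/2$ gives $g_n\le c\,s_n^{2\nu+1}$, where $c$ is as small as we wish and $2\nu+1\ge2$.

In both parts, (30) thus yields $\phi_n\le\gamma_n/2$. Since $\gamma_n$ is nonincreasing, Lemma 2 applies up to an index $n\ge1$ as soon as $6\delta\le\gamma_{n-1}$. Then (14) gives

$$\|e_n\|\le p_{n-1}+\frac{\phi_{n-1}+3\delta}{s_{n-1}}. \tag{32}$$

If in part 1 the iterates are assumed to remain in $\mathcal B$, the last sentence of Lemma 2 gives (32) without the second condition in (31).

In part 1 we also have $p_n\to0$. Indeed, the $V_n$ are nested, so $(I-P_n)e_0$ converges to some $x$. We have $Ax=0$ by (25). On the other hand, $e_0$ and all $V_n$ lie in $\mathcal N(A)^\perp=\mathcal N(F'(a^\dagger))^\perp$, and hence so does $x$. Thus $x=0$.

*A priori rules.* In 1(a), either $\delta=0$, or $\delta/s_N\to0$ and hence $6\delta\le\gamma_{N-1}$ for small $\delta$. All terms on the right of (32) tend to zero, which proves 1(a).

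In 1(b) and 2, estimate (32) with $\delta=0$ gives (27). For small $\delta>0$, the rule (28) gives $N\ge1$ and $\delta\le Cs_{N-1}^{2\nu+1}/\tau$. This is at most $\gamma_{N-1}/6$ if $\tau$ is large. Hence, by (32) and (28),

$$\|e_N\|\le Cs_{N-1}^{2\nu}\le Cs_N^{2\nu}\le C\delta^{\frac{2\nu}{2\nu+1}}.$$

*A posteriori rule.* Choose a positive null sequence $\omega_n$, independent of $\delta$, with

$$p_n\le\omega_n,\qquad b_{n-1}+K\phi_{n-1}\le\omega_ns_n.$$

Let $m$ be the first index with $\omega_ms_m\le\delta$. As $\delta\to0$ we have $m\to\infty$, and by minimality

$$\delta/s_m\le q\,\delta/s_{m-1}<q\,\omega_{m-1}\to0. \tag{33}$$

So for small $\delta$, Lemma 2 applies up to the index $m+1$. Now (15) and (22) give $\|Ae_m\|\le4K\delta$. Since $\theta\le\frac13$, (19) gives $\|d_m\|\le\|Ae_m\|+\zeta_m\le8K\delta$. By (24), $D_{m+1}\le\tilde\tau\delta$, and so $N\le m+1$.

At the stopping index, (19) gives $\|Ae_{N-1}\|\le\tilde\tau\delta+\frac13\|Ae_{N-1}\|+2\delta$. Thus $\|Ae_{N-1}\|\le C\delta$, and $\|Ae_N\|\le C\delta$ by (16) and (12). We apply (17) on the level $m$ and use (33):

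$$\|e_N\|\le p_m+C\delta/s_m\le\omega_m+C\omega_{m-1}\to0.$$

Under (26) with $\nu>0$ we may choose $\omega_n=Cs_n^{2\nu}$. Then $s_m^{2\nu+1}\le C\delta$ and $\|e_N\|\le Cs_m^{2\nu}$, which is (29). For $\nu=0$, (29) is contained in the convergence statement. □

**Remark 1.** Our $\nu$ is the exponent $\underline\nu$ of [7]. For the a posteriori rule, [7] additionally assumes $b_n\ge\underline c\,h_n^{\bar\mu+\kappa/2}$ with $\bar\mu\ge\tilde\mu$, and obtains

$$\|a_N-a^\dagger\|=O\big(\delta^{\frac{2\nu}{2\bar\nu+1}}\big),\qquad\bar\nu:=\bar\mu/\kappa. \tag{34}$$

Since $\bar\nu\ge\nu$, this follows from (29). We have not used conditions (17), (19) and (20) of [7], which are a lower frame bound, a density condition and a range inclusion.

The proof in [7] applies the nonlinearity condition at each iterate without checking that the iterate lies in $\mathcal B$. If this is granted, the only smallness needed in part 1 is $K\theta\le\lambda$. Our proof also shows that it follows from (31). Some assumption of this kind is unavoidable in 1(a), as Section 3 shows.

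**Remark 2.** Put $w:=d_{n-1}+A(a_0-a_{n-1})$. The second entry in (23) equals $\|(I-AA_{n-1}^\sharp)w\|$, the linearized residual of [6] (cf. (1.12) in [5]). Formula (40) of [7], which is meant to carry over that rule, has $\|AA_n^\sharp w\|$ in its place. This must be a misprint. For $k\in\{n-1,n\}$ we have

$$AA_k^\sharp w=AA_k^\sharp d_{n-1}+Ae_0-Ae_{n-1}.$$

If both this vector and $d_{n-1}$ had norm at most $\tilde\tau\delta$, then (19) and (12) would give $\|Ae_0\|\le C\delta$. So the printed rule cannot be satisfied for small $\delta$ unless $a_0=a^\dagger$.

Our proof uses no property of $D_n$ other than (24), and it applies to $a_{N-1}$ as well as to $a_N$. Hence 1(c) also holds for the ordinary discrepancy principle, which returns the first iterate with $\|d_n\|\le\tilde\tau\delta$.

## 3 A model problem

The following example is not needed for the proof. It shows the gain in 1(c) and explains the form of the smallness assumptions.

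Let $X=Y=L^2(0,1)$, and let $Y_n$ consist of the piecewise constant functions on the uniform grid of size $h_n=2^{-n}$, with the normalized characteristic functions as basis. Put $W_0:=Y_0$ and $W_n:=Y_n\ominus Y_{n-1}$. Let $A$ act on $W_n$ as multiplication by $2^{-n}$, and let

$$F(a):=(1+\vartheta)Aa,\qquad a\in\mathcal D(F):=\mathcal B,$$

with small $\vartheta>0$. Then (5) and (6) hold with $\eta=0$ and $R=(1+\vartheta)^{-1}I$. Conditions (8)–(10) hold with $\kappa=r=2$ and $K=1$, and $V_n=Y_n$.

First let $e_0$ be a small nonzero multiple of $\sum_k2^{-n_k}w_k$, with strictly increasing $n_k$ and unit vectors $w_k\in W_{n_k}$. If $n^+$ is the least $n_k$ exceeding $n$, then $p_n$ is of exact order $2^{-n^+}$ and $b_n$ is of exact order $4^{-n^+}$. So (26) holds with $\mu=\tilde\mu=1$, and 1(c) gives the rate $O(\delta^{1/2})$. For $n_k=2^k$, the lower bound of Remark 1 forces $\bar\mu\ge3$, and (34) gives at best $O(\delta^{1/4})$. For $n_k=k!$, no such lower bound holds.

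Next let $0\ne e_0\in Y_0$, with exact data and exact evaluations. Then (26) holds for all exponents, while (13) gives $e_{n+1}=-\vartheta e_n$. So (27) holds only if $\vartheta\le4^{-\nu}$. The threshold for $\|I-R\|$ must therefore depend on $\nu$.

Finally, the condition $\epsilon_n=o(h_n^{\kappa/2})$ places no restriction on $\epsilon_0$. If $F^\epsilon(a_0)-F(a_0)$ is a large constant function, then $a_1\notin\mathcal D(F)$ and the iteration breaks down. This is why 1(a) requires either small tolerances from the start or iterates that remain in $\mathcal B$.

## 4 Conclusions and Remarks

The convergence theorem rests on the bound (22) for the defect and on the inequality (17). The first gives all a priori statements, for both variants of the method, and keeps the iterates in the ball. The second allows the a posteriori error to be estimated on a level chosen by the analysis, so that no lower bound on the stopping index or on the approximation error is required.

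Finite elements enter only through (8)–(10) and the approximation hypotheses, so the proof applies to any other bases with these properties. As in [7], the a posteriori result concerns the frozen method only. In the Lipschitz case the spaces $V_n$ need not be nested, and our derivation of (17) does not apply.
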